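\documentclass[a4paper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Hr}{\bar{H}_n}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\td}{t_{\mathrm d}}

\title{A Jittered Sampling Theorem at the Information Dimension for Signals Distorted by Memoryless Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ergodic bandlimited signal of finite variance is sampled at rate $r$ with a known, arbitrarily small random jitter, and each sample passes through a deterministic memoryless system. Let $d$ be the information dimension rate of the signal and $t$ the relative information transfer of the system for a single sample. It is shown, for every measurable system, that if $rt>d$, then the output and finitely many undistorted samples determine the entire waveform with probability arbitrarily close to one.

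For systems made of finitely many injective or constant pieces, the output alone then determines the waveform up to a finite list. In particular, without distortion, every such signal is almost surely determined by jittered samples at any rate above $d$, which can be far below its Landau rate.

For these piecewise systems and conditionally Gaussian inputs the threshold is sharp, and the relative information loss rate equals $\max\{0,1-rt/d\}$. The proofs rest on a dichotomy: the value of a random analytic function at a random time either has full dimension or determines the function.
\end{abstract}

\section{Introduction}
The sampling theorems in a signal processing textbook are stated in terms of the power spectrum. The Nyquist rate is the width of an interval that contains it, and the Landau rate~\cite{Landau} is the measure of its support. These rates say where the energy of a signal lies, but not how much information the signal carries. A binary pulse train and a Gaussian noise can have the same spectrum.

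The spectrum is even less helpful when the samples are distorted. A clipper makes some samples useless, a rectifier makes all of them ambiguous, and a general nonlinearity may keep only some of their digits. Geiger and Kubin~\cite{GK} proposed to describe such a system by the fraction $t$ of the information in one input variable that reaches the output. They asked how much is lost per unit time when the input is a stationary process, and when a distorted sequence can be reconstructed~\cite[Sec.~VI]{GK}.

This work answers these questions for jittered samples of bandlimited signals. The signal produces $d$ real degrees of freedom per unit time, where $d$ is its information dimension rate. One may hope that each distorted sample returns $t$ of them, so that sampling at rate $r$ suffices when
\begin{equation}\label{eq:main}
 r\,t>d .
\end{equation}
We prove this for every ergodic bandlimited input of finite variance and every Borel measurable system, allowing a finite preamble of undistorted samples. For clippers, rectifiers, polynomials and similar systems, the output without a preamble leaves only finitely many candidates. For these systems and conditionally Gaussian inputs we also prove the converse. Our reconstructors are measurable maps that know the law of the input and the exact output. We make no claim about noise or complexity.

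\subsection{Related Work}
Geiger and Kubin extended their measures to processes in~\cite{GKrate}. They let the resolution grow before the block length, and found that redundancy does not reduce the relative loss of a piecewise system when the input has joint densities. We take the limits in the opposite order, as in the information dimension rate of Geiger and Koch~\cite{GeigerKoch}. That rate is at most the Landau rate, with equality for Gaussian processes with a spectral density. In this order redundancy can remove the relative loss entirely.

Wu and Verd\'u~\cite{WuVerdu} showed that R\'enyi's information dimension~\cite{Renyi} is an achievable number of linear measurements per symbol for memoryless sources. Results for sources with memory appear in~\cite{Jalali,Gutman}, and for measurements without signs in~\cite{Riegler,Barbier}. These works use generic linear combinations of long blocks. Here the measurements are point values, and each has one random parameter, its time.

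Recovery from irregular samples above the Nyquist rate is classical~\cite{Beutler}. Lower rates are known for particular models, such as multiband signals~\cite{FengBresler}, pulse streams~\cite{Vetterli}, and sparse spectra~\cite{Candes}. Particular distortions have also been treated. Unsigned samples determine every real lowpass signal up to sign above twice the Nyquist rate~\cite{Thakur}, and modulo samples suffice above the Nyquist rate~\cite{Romanov}. Those guarantees cover every signal in a class, whereas ours are probabilistic. We know of no earlier sampling theorem at the information dimension rate for general inputs, even without distortion.

Our one deep external tool is Zahl's maximal inequality for plane curves~\cite{Zahl}. The use of such inequalities to prove projection theorems comes from~\cite{KOV,Zahl}; see also~\cite{GGW}. The counting of crossing curves in Lemma~\ref{lem:cross} is a form of Kaufman's argument~\cite{Kaufman}. Combining a chain rule with an all-or-nothing law for one symbol is familiar from coding theory~\cite{Kudekar}.

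\subsection{Outline and Contributions}
Section~\ref{sec:def} fixes the model. Section~\ref{sec:single} presents the dichotomy for a single sample and converts it into a bound on entropy rates. Section~\ref{sec:rec} contains the sampling theorems: Theorem~\ref{thm:all} for arbitrary systems, and Theorem~\ref{thm:finite}, without a preamble, for systems with countable preimages on part of their domain. Section~\ref{sec:conv} gives the converse and the exact loss rate for conditionally Gaussian inputs. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:open} lists what is left unproved.

\section{Definitions and Elementary Properties}\label{sec:def}

\subsection{Notation}
Logarithms are to base two and $x^+=\max\{x,0\}$. For a real random variable (RV) $X$, let $\hat X_n=2^{-n}\lfloor2^nX\rfloor$. For a sequence, $Z^N=(Z_0,\dots,Z_{N-1})$ and $Z_{<j}=(Z_i)_{i<j}$. The letter $C$ denotes constants that depend neither on the resolution $n$ nor on the block length $N$.

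For a discrete RV $Q$ and a $\sigma$-algebra $\mathcal A$, let $\imath(Q|\mathcal A)$ be minus the logarithm of the conditional probability of the value taken by $Q$. Its mean is $H(Q|\mathcal A)$. If $\mathcal A\subseteq\mathcal B$, then $2^{\imath(Q|\mathcal B)-\imath(Q|\mathcal A)}$ has mean at most one. Since $x^+\le2^x$,
\begin{equation}\label{eq:mono}
 \E\big[(\imath(Q|\mathcal B)-\imath(Q|\mathcal A))^+\big]\le1 .
\end{equation}

If $(S_j,Z_j)$ is stationary and $H(S_0)<\infty$, then
\begin{equation}\label{eq:block}
 \lim_N\tfrac1NH(S^N|Z^N)=\lim_N\tfrac1NH\big(S^N|(Z_j)_{j\in\mathbb Z}\big).
\end{equation}
Indeed, cutting $S^N$ into blocks of length $b$ bounds the left side by $\frac1bH(S^b|Z_{-a},\dots,Z_{b+a})$. Now let $a\to\infty$ and then $b\to\infty$. The reverse inequality is trivial.

\subsection{Bandlimited Inputs and Jittered Samples}
The following model is assumed throughout.

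\begin{definition}[Sampling Model]\label{def:model}
Fix $r>0$. The input $\Xb=(X(s))_{s\in\R}$ is a real, strictly stationary process of finite, nonzero variance. Its spectral measure is supported in some interval $[-W,W]$, and it is ergodic under the time shift by $1/r$.

The jitter variables $\xi_j$, $j\in\mathbb Z$, are iid, independent of $\Xb$, and have a density on $[0,1]$. The system is a Borel function $g\colon\R\to\R$. We put
\[
 V_j=X\Big(\frac{j+\xi_j}{r}\Big),\quad Y_j=g(V_j),\quad O_j=(\xi_j,Y_j),
\]
and call $\Yb=(O_j)_{j\in\mathbb Z}$ the output.
\end{definition}

The density of the jitter may be concentrated on an arbitrarily short interval. The ergodicity assumption holds for all $r$ if $\Xb$ is weakly mixing, and for all but countably many $r$ if $\Xb$ is ergodic in continuous time. Since the jitter is iid, input and jitter are jointly ergodic.

Let $M>2W$ be an integer multiple of $r$. There is a Schwartz function $\psi$ with compactly supported Fourier transform such that
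\begin{equation}\label{eq:interp}
 X(s)=\sum_{i\in\mathbb Z}X(i/M)\,\psi(Ms-i).
\end{equation}
Almost surely (a.s.) the series converges locally uniformly in the complex plane. We therefore regard $\Xb$ as a random entire function.

\begin{definition}[Dimension and Loss Rates]
For side information $\mathcal G$ that is jointly stationary with $\Xb$ under the shift by $1/r$, let
\[
 \Hr(\Xb|\mathcal G)=\lim_{T\to\infty}\frac1TH\big((\hat X_n(i/M))_{0\le i<MT}\,\big|\,\mathcal G\big).
\]
The \emph{information dimension rate} (cf.~\cite{GeigerKoch}) and the \emph{relative information loss rate} are
\[
 d=\liminf_{n\to\infty}\frac{\Hr(\Xb)}{n},\qquad
 l(\Xb\to\Yb)=\lim_{n\to\infty}\frac{\Hr(\Xb|\Yb)}{\Hr(\Xb)},
\]
the latter if the limit exists.
\end{definition}

\begin{lem}\label{lem:interp}
For every $n$ there is an $a$ such that, for all $s$,
\[
 H\big(\hat X_n(s)\,\big|\,\hat X_n(i/M):|i/M-s|\le a\big)\le C .
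\]
\end{lem}
\begin{IEEEproof}
Quantize the samples in~\eqref{eq:interp} and truncate the series. For large $a$ this estimates $X(s)$ with mean-squared error at most $C4^{-n}$, uniformly in $s$. After scaling by $2^n$ and rounding, the error is an integer-valued RV with bounded second moment. Such an RV has bounded entropy.
\end{IEEEproof}

In particular, $d$ does not depend on $M$.

\subsection{Information Transfer of a Memoryless System}
Write $X=X(0)$ and $Y=g(X)$. Each pair $(V_j,Y_j)$ has the law of $(X,Y)$. The paths of $\Xb$ are a.s.\ nonconstant and analytic, so they spend no time in a given Lebesgue null set. Hence $X$ has a density, and $H(\hat X_n)/n\to1$ by~\cite{Renyi}.

\begin{definition}[Information Transfer]
The \emph{relative information transfer} of $g$ is
\[
 t=1-\limsup_{n\to\infty}\frac{H(\hat X_n|Y)}{n}.
\]
The \emph{discrete transfer} $\td$ is the probability that the conditional law of $X$ given $Y$ has an atom at $X$.
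\end{definition}

When the limit exists, $t$ is the quantity $t(X\to Y)$ of~\cite{GK}.

Call $g$ \emph{piecewise} if $\R$ splits into finitely many Borel sets on each of which $g$ is injective or constant. No smoothness is required. Given $Y$ and the index of the piece, $X$ is determined on the injective pieces and has a density on the others. So, with $A$ the union of the injective pieces,
\begin{equation}\label{eq:piece}
 t=\td=\Pr(X\in A).
\end{equation}

\section{The Information in a Single Sample}\label{sec:single}

\subsection{A Dichotomy for Random Analytic Functions}
Given the earlier outputs, the input has some conditional law about which we know almost nothing. The next sample might be confined to a thin set, on which it carries little information while much of the input remains unknown. The following statement excludes this for every law.

\begin{prop}[Full Dimension or Full Knowledge]\label{prop:dich}
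Let $U$ be a random entire function that is real on $\R$. Let $\xi$ be independent of $U$ and have a density on $[0,1]$. Let $F$ be the event that the conditional law of $U$ given $(\xi,U(\xi))$ is not a point mass. Then, for every $\epsilon>0$,
\[
 \lim_{n\to\infty}\Pr\big(F,\ \imath(\hat U_n(\xi)\,|\,\xi)<(1-\epsilon)n\big)=0 .
\]
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:dich}.
\end{IEEEproof}

The idea is to take the first derivative, of order $k$ say, that the value fails to determine. Graphs of the $(k-1)$-th derivative then cross transversally, so their values are spread out. A maximal inequality shows that this property survives integration.

\subsection{Key Samples}
\begin{definition}[Key Sample]
Sample $j$ is a \emph{key sample} if the conditional law of $\Xb$ given $(O_{<j},\xi_j,V_j)$ is a point mass. We denote this event by $\mathcal K_j$.
\end{definition}

Thus the undistorted value of one key sample, together with the earlier outputs, determines the whole waveform. Every other sample delivers its full share of information, as we now show. Write $Q_j$ for $V_j$ quantized with step $2^{-n}$.

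\begin{prop}[Information Gained per Sample]\label{prop:gain}
For every event $G$ disjoint from $\mathcal K_0$,
\begin{multline}\label{eq:gain}
 \Hr(\Xb)-\Hr(\Xb|\Yb)\\
 \ge r\big(n\Pr(G)-\E[\imath(Q_0|Y_0)\one_G]\big)-o(n).
\end{multline}
In particular,
\begin{equation}\label{eq:gain2}
 \Hr(\Xb)-\Hr(\Xb|\Yb)\ge r\big(t-\Pr(\mathcal K_0)\big)n-o(n).
\end{equation}
\end{prop}

\begin{IEEEproof}
Rescale time so that $r=1$. Let $S_j$ be the vector of the $M$ values $\hat X_n(i/M)$ with $j\le i/M<j+1$. By Lemma~\ref{lem:interp}, for fixed $n$,
\begin{equation}\label{eq:QS}
 H(Q^N|S^N,\xi^N)\le CN+o(N).
\end{equation}
Consequently,
\begin{align*}
 I(S^N;O^N)&=I(S^N;Y^N|\xi^N)\\
 &\ge I(Q^N;Y^N|\xi^N)-CN-o(N)\\
 &\ge\sum_{j<N}I(Q_j;Y_j|\xi_j,O^j)-CN-o(N).
\end{align*}
The last step uses the chain rule and the fact that $(\xi_i)_{i>j}$ is independent of $(Q_j,O^{j+1})$.

Let $\mathcal C=\sigma(\xi_0,O_{<0})$. Since $H(Q_0)<\infty$, stationarity and martingale convergence show that the summands tend to $I(Q_0;Y_0|\mathcal C)$. Thus
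\[
 \Hr(\Xb)-\Hr(\Xb|\Yb)\ge\E\big[\imath(Q_0|\mathcal C)-\imath(Q_0|\mathcal C,Y_0)\big]-C .
\]
By~\eqref{eq:mono}, the complement of $G$ contributes at least $-1$ to this expectation. Again by~\eqref{eq:mono}, replacing $\imath(Q_0|\mathcal C,Y_0)$ with $\imath(Q_0|Y_0)$ on $G$ costs at most $1$.

The jitter $\xi_0$ is independent of $(\Xb,O_{<0})$. We may therefore apply Proposition~\ref{prop:dich} to the conditional law of $\Xb$ given $O_{<0}$, and $F$ becomes the complement of $\mathcal K_0$. Averaging over $O_{<0}$ with bounded convergence gives
\[
 \E[\imath(Q_0|\mathcal C)\one_G]\ge n\Pr(G)-o(n).
\]
This proves~\eqref{eq:gain}. For~\eqref{eq:gain2}, take for $G$ the complement of $\mathcal K_0$ and use $H(Q_0|Y_0)\le(1-t)n+o(n)$.
\end{IEEEproof}

\section{Reconstruction of the Input}\label{sec:rec}

\subsection{Arbitrary Systems}
\begin{thm}[Sampling Theorem for Arbitrary Systems]\label{thm:all}
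In the model of Definition~\ref{def:model}, suppose that $rt>d$. Then each sample is a key sample with probability at least $t-d/r>0$. Hence, for every $\epsilon>0$, there are a finite $J$ and a measurable reconstructor $\Phi$ such that
\[
 \Pr\big(\Phi(\Yb,V_0,\dots,V_{J-1})\ne\Xb\big)<\epsilon .
\]
\end{thm}

\begin{IEEEproof}
Use $\Hr(\Xb|\Yb)\ge0$ in~\eqref{eq:gain2}, divide by $n$, and take the limit inferior. This gives $d\ge r(t-\Pr(\mathcal K_0))$.

By ergodicity, $\Pr(\mathcal K_0\cup\dots\cup\mathcal K_{J-1})\to1$ as $J\to\infty$. Whether $\mathcal K_j$ occurs is a function of $(\Yb,V_j)$. The reconstructor finds a key sample among the first $J$ and returns the location of the corresponding point mass.
\end{IEEEproof}

Success here means exact equality at all real times. The preamble is finite, so its rate is zero.

\subsection{Systems with Countable Preimages}
If the output of a key sample leaves only countably many possible values, the preamble can be dropped.

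\begin{thm}[Finite Total Information Loss]\label{thm:finite}
In the model of Definition~\ref{def:model}, suppose that $r\td>d$. Then there is an integer $m$ such that the conditional law of $\Xb$ given $\Yb$ is a.s.\ uniform on $m$ waveforms. It equals the conditional law given only the past outputs $O_{<0}$. Moreover,
\begin{equation}\label{eq:m}
 H(\Xb|\Yb)=\log m\le H(X|Y)
\end{equation}
and $m\le\mathrm{card}(g^{-1}[Y])$ a.s. In particular, if $Y$ has a unique preimage with positive probability, then $\Xb$ is a.s.\ a function of $\Yb$.
\end{thm}

\begin{IEEEproof}
Let $r=1$. Let $\pi$ be the mass that the conditional law of $V_0$ given $Y_0$ assigns to the point $V_0$, so that $\td=\Pr(\pi>0)$. Choose $\epsilon>0$ with $\Pr(\pi\ge\epsilon)>d$.

On $G=\{\pi\ge\epsilon\}\setminus\mathcal K_0$ we have $\imath(Q_0|Y_0)\le\log(1/\epsilon)$. So~\eqref{eq:gain} gives $\Pr(G)\le d$, and the event $\mathcal K_0\cap\{\pi\ge\epsilon\}$ has positive probability. On this event, $V_0$ is one of at most $1/\epsilon$ numbers determined by $Y_0$. Hence $\Xb$ is one of at most $1/\epsilon$ waveforms determined by $O_{<1}$.

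By ergodicity, a translate of this event a.s.\ occurs at some negative index. So $\Xb$ a.s.\ belongs to a countable list determined by $O_{<0}$. The conditional law $\mu_j$ of $\Xb$ given $O_{<j}$ is therefore purely atomic for every $j$.

Enumerate the distinct atoms $x_i$ of $\mu_0$ as functions of $O_{<0}$. Then $\mu_1$ is carried by these atoms, and $\E[\mu_1(x_i)|O_{<0}]=\mu_0(x_i)$. It follows that
\begin{multline*}
 \E\sum_i(\mu_1(x_i)-\mu_0(x_i))^2\\
 =\E\sum_i\mu_1(x_i)^2-\E\sum_i\mu_0(x_i)^2=0,
\end{multline*}
where the last equality is stationarity. Thus all $\mu_j$ coincide, and by martingale convergence they equal the conditional law given $\Yb$.

The mass of this law at the true input is invariant under the shift. By ergodicity it is a positive constant. All atoms therefore have the same mass $1/m$.

Two distinct entire functions agree at finitely many points of $[0,1]$, while $\xi_0$ has a density and is independent of $O_{<0}$. So the $m$ values $x_i(\xi_0)$ are a.s.\ distinct. Each $x_i$ is also an atom of $\mu_1$, hence $g(x_i(\xi_0))=Y_0$. This gives the bound by the cardinality of the preimage. It also gives $\log m=H(V_0|O_{<1})\le H(V_0|Y_0)$, which is~\eqref{eq:m}.
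\end{IEEEproof}

By~\eqref{eq:piece}, the hypothesis for a piecewise system is exactly~\eqref{eq:main}. Inequality~\eqref{eq:m} says that the loss over the whole time axis is at most the loss in one isolated sample. The list size is controlled by the \emph{smallest} preimage that occurs with positive probability.

Taking $g(x)=x$ gives a sampling theorem without distortion.

\begin{cor}[Sampling at the Information Dimension]\label{cor:id}
Every input as in Definition~\ref{def:model} is a.s.\ determined by its jittered samples if $r>d$. The samples taken before time zero already suffice.
\end{cor}

\begin{example}[The Jitter Is Needed]
Let $U_0,U_1,U_2$ be independent zero-mean Gaussian processes with the same flat spectrum on $[-w,w]$, where $w<r/2$. Then
\[
 X(s)=U_0(s)+U_1(s)\cos2\pi rs+U_2(s)\sin2\pi rs
\]
is stationary and Gaussian with $d=6w$, which can be arbitrarily small. Its samples at the times $j/r$ do not depend on $U_2$.
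\end{example}

\section{Relative Information Loss Rate for Conditionally Gaussian Inputs}\label{sec:conv}
Call $\Xb$ \emph{conditionally Gaussian} if it is Gaussian given a sequence $\Theta=(\Theta_j)$ over a finite alphabet. We require $(\Xb,\Theta)$ to be stationary under the shift by $1/r$ and independent of the jitter. Gaussian inputs are the case of constant $\Theta$.

\begin{thm}[Loss Rate and Converse]\label{thm:conv}
In the model of Definition~\ref{def:model}, let $\Xb$ be conditionally Gaussian with $d>0$. Suppose that the limits defining $d$ and $t$ exist, and that one of the following holds:
\begin{enumerate}
\item[(a)] $g$ is piecewise;
\item[(b)] $g$ is any Borel function, $r<d$, and the differential entropies satisfy $\inf_N\frac1Nh(V^N|\xi^N)>-\infty$.
\end{enumerate}
Then
\begin{equation}\label{eq:loss}
 l(\Xb\to\Yb)=\Big(1-\frac{rt}{d}\Big)^+ .
\end{equation}
If $rt<d$, every reconstructor that uses $\Yb$ and a finite preamble of undistorted samples fails with probability one.
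\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

Condition (b) holds, for instance, if $\Xb$ is Gaussian with flat spectrum on $[-W,W]$, the jitter lies in $[0,a]$, and $r<2W(1-a)$. The sampling times are then separated by $(1-a)/r>1/(2W)$. Ingham's inequality~\cite{Ingham} bounds the eigenvalues of the covariance matrix of $V^N$ given $\xi^N$ from below, uniformly in $N$ and $\xi^N$. In this range, one sample removes exactly $t$ dimensions for every Borel system for which the limit defining $t$ exists.

\section{Implications for a System Theory}\label{sec:ex}

\subsection{Signals Below Their Landau Rate}
\begin{example}[Sparse Pulse Train]
Let $\varphi$ be a real bandlimited Schwartz function with orthonormal integer translates, and
\[
 X(s)=\sum_kb_ka_k\,\varphi(s-k-\theta).
\]
Here the $b_k$ are Bernoulli with parameter $p>0$, the $a_k$ are standard Gaussian, $\theta$ is uniform on $[0,1)$, and all are independent. Take $r$ irrational, which ensures ergodicity.

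Let $\Theta_j$ list the $b_k$ of the pulses centered in the $j$-th sampling period. The lengths of these lists determine $\theta$, so $\Xb$ is conditionally Gaussian. Given $\theta$, the coefficients $b_ka_k$ and the samples $X(i/M)$ are obtained from each other through absolutely summable kernels. As in Lemma~\ref{lem:interp}, their quantized entropy rates differ by a bounded amount. Hence $d=p$.

The Landau rate is at least one. Nevertheless, the critical jittered sampling rate is $p$, and behind a piecewise system with $t>0$ it is $p/t$.
\end{example}

\subsection{Distorted Gaussian Signals}
Let $\Xb$ be a bandlimited Gaussian process with zero mean, unit variance, and a spectral density. Let $B$ be the measure of the set on which this density is positive, so that $d=B$~\cite{GeigerKoch}. Table~\ref{tab} applies Theorems~\ref{thm:finite} and~\ref{thm:conv} to systems studied in~\cite{GK}. The center clipper sets the interval $[-c,c]$ to zero and leaves other values unchanged.

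The cubic folds the middle of its range three times, but it is injective for large amplitudes. This is enough for zero total loss. The square-law device loses one bit in each isolated sample, and above rate $B$ it loses one bit in total.

\begin{table}[t]
\centering
\caption{Critical jittered sampling rates for a Gaussian input, and the total loss in bits above the critical rate.}\label{tab}
\begin{tabular}{l|ccc}
System & $t$ & Critical rate & $H(\Xb|\Yb)$\\\hline
Identity & $1$ & $B$ & $0$\\
$x^3-100x$ & $1$ & $B$ & $0$\\
Square-law device & $1$ & $B$ & $1$\\
Center clipper & $\Pr(|X|>c)$ & $B/t$ & $0$\\
Finite quantizer & $0$ & $\infty$ & --
\end{tabular}
\end{table}

\begin{example}[Digit Eraser]
Let $g$ set every second binary digit after the point to zero. Its preimages are Cantor sets, $\td=0$, and $t=1/2$. Every isolated sample loses infinitely many bits. By Theorem~\ref{thm:all}, if $r>2B$, a finite preamble restores all erased digits of all samples with probability as close to one as desired.
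\end{example}

\section{Open Issues and Outlook}\label{sec:open}
When $r\td\le d<rt$, as for the digit eraser, we do not know whether the output alone leaves only finitely many candidates. For such systems our converse covers only the range in Theorem~\ref{thm:conv}(b). We prove no converse for inputs that are not conditionally Gaussian, and we do not decide exact reconstruction at $rt=d$.

Sensitivity to noise and efficient algorithms are not addressed. Vector-valued systems, such as the autocorrelation receiver of~\cite{GK}, would need a replacement for Proposition~\ref{prop:dich}, because a vector sample can be known in some directions and spread out in others.

\section{Conclusion}
For ergodic bandlimited signals of finite variance, jittered sampling at any rate above the information dimension rate is lossless. Behind a memoryless system, it suffices to divide this rate by the relative information transfer and to allow a finite preamble, at an arbitrarily small error probability. For piecewise systems and conditionally Gaussian inputs no smaller rate will do. This gives the relative information transfer, defined for a single RV, an operational meaning as the number of degrees of freedom that one distorted sample conveys.

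\appendices
\section{Proof of Proposition~\ref{prop:dich}}\label{app:dich}
The conditional laws given $\xi=s$ do not depend on the law of $\xi$. Convergence in probability is preserved under an absolutely continuous change of measure. We may therefore take $\xi$ uniform on $[0,1]$.

Put $\delta=2^{-n}$, and call the intervals $[i\delta,(i+1)\delta)$ \emph{cells}. Let $f$ be $U$ or one of its derivatives, and let $\nu_s$ be the law of $f(s)$. Let $I_n$ be the cell containing $f(\xi)$. For an event $G$ determined by $(U,\xi)$, say that $f$ is \emph{spread on $G$} if
\[
 \Pr\big(G,\ \nu_\xi(I_n)>\delta^{1-\epsilon}\big)\to0\quad\text{for every }\epsilon>0 .
\]
This property passes to subsets and to countable unions of events. We must show that $U$ is spread on $F$.

\begin{lem}[Crossings]\label{lem:cross}
The function $f$ is spread on the event that the conditional law of $f'(\xi)$ given $(\xi,f(\xi))$ is not a point mass.
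\end{lem}

\begin{IEEEproof}
Fix rationals $a<b$ and an integer $A\ge1$. Let $\nu_s^-$ be the law of $f(s)$ restricted to the event that $f'(s)<a$ and $\sup_{[0,1]}|f''|\le A$. Define $\nu^+_s$ in the same way with $f'(s)>b$.

Let $w$ be any function with $|w''|\le2A$ on $[0,1]$. Cut $[0,1]$ into boundedly many intervals of length at most $(b-a)/(4A)$. If $w'\ge b-a$ somewhere in such an interval, then $w'\ge(b-a)/2$ throughout it. Hence the set $\{s:|w(s)|\le\delta,\ w'(s)\ge b-a\}$ has measure at most $C\delta$. Applying this to the difference of two independent copies of $f$ yields
\[
 \int_0^1\sum_{\text{cells }I}\nu_s^-(I)\,\nu_s^+(I)\,ds\le C\delta .
\]
With $q_n^\pm=\nu_\xi^\pm(I_n)/\nu_\xi(I_n)$, this reads
\[
 \E\big[\nu_\xi(I_n)\,q_n^-q_n^+\big]\le C\delta .
\]
By martingale convergence, $q_n^\pm$ tends a.s.\ to $q^\pm$, the derivative $d\nu_\xi^\pm/d\nu_\xi$ evaluated at $f(\xi)$. Markov's inequality now shows that $f$ is spread on $\{q^-q^+>0\}$. As $a$, $b$ and $A$ vary, these countably many events cover the event in the lemma, up to a null set.
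\end{IEEEproof}

The next step uses the following special case of Zahl's maximal theorem for cinematic families of curves~\cite{Zahl}. The family consists of the graphs of polynomials with $K$ coefficients, and the supremum runs over $K-1$ of the coefficients.

\begin{lem}[Zahl]\label{lem:zahl}
Fix $K\ge2$, $A\ge1$ and $\eta>0$. For a Borel set $E\subseteq[0,1]\times\R$ and $|v|\le A$, let
\[
 \mathcal M_\delta E(v)=\sup_P\frac{\mathrm{area}\{(x,y)\in E:|y-P(x)|\le\delta\}}{2\delta},
\]
where $P$ ranges over the polynomials of degree less than $K$ with coefficients in $[-A,A]$ and $P'(0)=v$. For all sufficiently small $\delta$ and all $E$,
\[
 \int_{-A}^{A}\mathcal M_\delta E(v)^K\,dv\le\delta^{-\eta}\,\mathrm{area}(E).
\]
\end{lem}

\begin{lem}[Integration]\label{lem:int}
If $f'$ is spread on $G$, then so is $f$.
\end{lem}

\begin{IEEEproof}
Fix $0<\epsilon<1$ and an integer $K>4/\epsilon$, and put $\ell=\delta^{1/K}$. Let $E_n$ be the set of $(s,y)\in[0,1]\times\R$ such that the cell containing $y$ has $\nu_s$-measure greater than $\delta^{1-\epsilon}$. Each vertical section of $E_n$ consists of at most $\delta^{\epsilon-1}$ cells. We must show that $\Pr(G,(\xi,f(\xi))\in E_n)\to0$.

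\emph{Reduction to short intervals.} Let $\zeta$ be uniform on $[0,1]$ and independent of $(U,\xi)$, and put $\xi'=\xi+\ell\zeta$. The laws of $(U,\xi')$ and $(U,\xi)$ differ by at most $\ell$ in total variation. View $G$ as a set of pairs (function, time). By continuity of translation in $L^1$,
\[
 \Pr\big((U,\xi')\in G,\ (U,\xi)\notin G\big)\to0 .
\]
So it suffices to show that $\Pr((U,\xi)\in G,\ (\xi',f(\xi'))\in E_n)\to0$.

Call a cell \emph{light at $s$} if $f'(s)$ lies in it with probability at most $\delta^{1-\epsilon/4}$. By hypothesis, the probability that $G$ occurs and $f'(\xi)$ is not in a light cell tends to zero. Let $\Omega_A$ be the event that $|f^{(i)}|\le A-1$ on $[0,2]$ for $0\le i\le K$. Its probability tends to one as $A\to\infty$. It is thus enough to show, for fixed $A$ and uniformly in $s\in[0,1]$, that
\begin{multline}\label{eq:goal}
 \Pr\big(\Omega_A,\ f'(s)\text{ is in a light cell},\\
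 (s+\ell\zeta,f(s+\ell\zeta))\in E_n\big)\to0 .
\end{multline}

\emph{Reduction to polynomials.} Thicken $E_n$ vertically by $(A+1)\delta$. Let $E$ be the set of $(x,y)\in[0,1]\times\R$ such that $(s+\ell x,y)$ lies in the thickened set. Then $\mathrm{area}(E)\le C\delta^\epsilon$.

Choose $u$ uniformly from the cell containing $f'(s)$, independently of $\zeta$. Let $P$ be the Taylor polynomial of degree $K-1$ of $x\mapsto f(s+\ell x)$ at zero, with its linear coefficient replaced by $\ell u$. On $\Omega_A$, the coefficients of $P$ lie in $[-A,A]$, and for $0\le x\le1$,
\[
 |P(x)-f(s+\ell x)|\le(A-1)\ell^K+\ell\delta\le A\delta .
\]
So whenever $(s+\ell x,f(s+\ell x))\in E_n$, the set $E$ contains all $(x,y)$ with $|y-P(x)|\le\delta$. Given $f$ and $u$, the probability over $\zeta$ of the last event in~\eqref{eq:goal} is therefore at most $\mathcal M_\delta E(\ell u)$ on $\Omega_A$.

\emph{The maximal inequality.} Restricted to light cells, the law of $\ell u$ has a density bounded by $\delta^{-\epsilon/4}/\ell$. H\"older's inequality and Lemma~\ref{lem:zahl} with $\eta=\epsilon/4$ bound the probability in~\eqref{eq:goal} by
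\[
 \big(\delta^{-\epsilon/4-1/K}\cdot\delta^{-\epsilon/4}\cdot C\delta^{\epsilon}\big)^{1/K}\le\big(C\delta^{\epsilon/4}\big)^{1/K},
\]
which tends to zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:dich}]
An entire function is determined by its derivatives at one point. So $F$ is the union of the events $F_k$, $k\ge1$, on which $k$ is the least order such that the conditional law of $U^{(k)}(\xi)$ given $(\xi,U(\xi))$ is not a point mass.

Let $D_k$ be the event that the conditional law of $U^{(k)}(\xi)$ given $(\xi,U^{(k-1)}(\xi))$ is a point mass. On $F_k$, the value $U^{(k-1)}(\xi)$ is a function of $(\xi,U(\xi))$. Hence $F_k\cap D_k$ is determined by $(\xi,U(\xi))$ up to a null set, and on this event $U^{(k)}(\xi)$ is also a function of $(\xi,U(\xi))$. By the definition of $F_k$, the event $F_k\cap D_k$ is null.

Lemma~\ref{lem:cross} now shows that $U^{(k-1)}$ is spread on $F_k$. Applying Lemma~\ref{lem:int} a total of $k-1$ times shows that $U$ is spread on $F_k$, and thus on $F$.
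\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Let $r=1$, and keep the notation $S_j$ and $Q_j$ from Proposition~\ref{prop:gain}. Mark each index with probability $\eta\in[0,1]$, independently of everything else. Let $\Yb^\eta$ consist of $\Yb$, the marks, and the undistorted values of the marked samples.

\begin{lem}\label{lem:gauss}
If $\Xb$ is conditionally Gaussian and $g$ is piecewise, then
\[
 \Hr(\Xb|\Yb^\eta)\ge\Hr(\Xb)-(t+\eta)n-C .
\]
\end{lem}

\begin{IEEEproof}
Let $\mathcal B$ be generated by $\Theta$, the jitter, and the marks. Given $\mathcal B$, the $D=MN$ unquantized values behind $S^N$ form a Gaussian vector $Z$. Let $\Sigma$ be its conditional covariance matrix, so that $\E\,\mathrm{tr}\,\Sigma\le CN$. Put
\[
 \Delta=\tfrac12\E\log\det(I+4^n\Sigma).
\]

\emph{Entropy before observing.} Add an independent vector, uniform on $[0,1)^D$, to $2^nS^N$. The conditional differential entropy of the sum is $H(S^N|\mathcal B)$, and the sum differs from $2^nZ$ by at most one in each coordinate. Its cross-entropy with the Gaussian law of mean $2^n\E[Z|\mathcal B]$ and covariance $I+4^n\Sigma$ gives
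\begin{equation}\label{eq:up}
 H(S^N|\Theta)=H(S^N|\mathcal B)\le\Delta+CN .
\end{equation}

\emph{Entropy after observing.} Suppose $g$ has $k$ pieces, and let $\Lambda\in\{1,\dots,k\}^N$ list the pieces containing $V_0,\dots,V_{N-1}$. For a fixed list $\lambda$, let $V_\lambda$ collect the samples that are marked or whose entry in $\lambda$ is an injective piece. Let $m(\lambda)$ be their number. By~\eqref{eq:piece}, $\E\,m(\Lambda)\le(t+\eta)N$. The first $N$ terms of $\Yb^\eta$ are functions of $(\mathcal B,\Lambda,V_\Lambda)$.

For fixed $\lambda$, the vector $Z$ is Gaussian given $(\mathcal B,V_\lambda)$. Its covariance is $\Gamma=\Sigma-R$, where $0\preceq R\preceq\Sigma$ and $R$ has rank at most $m(\lambda)$. Therefore
\begin{align*}
 \det(I+4^n\Sigma)&\le\det(I+4^n\Gamma)\det(I+4^nR)\\
 &\le\det(I+4^n\Gamma)\,4^{nm(\lambda)}e^{\mathrm{tr}\,\Sigma}.
\end{align*}
The indicator of a cube of side $2^{-n}$ and center $c$ is at most $\exp(D/2-4^n|z-c|^2/2)$. Gaussian integration then shows that every value of $S^N$ has conditional probability, given $(\mathcal B,V_\lambda)$, at most
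\[
 e^{D/2}\det(I+4^n\Gamma)^{-1/2}.
\]
Conditioning also on $\Lambda=\lambda$ multiplies this bound by at most $1/\pi_\lambda$, where $\pi_\lambda=\Pr(\Lambda=\lambda|\mathcal B,V_\lambda)$. Since
\[
 \E[1/\pi_\Lambda]=\sum_\lambda\E[\one_{\Lambda=\lambda}/\pi_\lambda]\le k^N,
\]
Jensen's inequality gives $\E\log(1/\pi_\Lambda)\le N\log k$. Altogether,
\begin{equation}\label{eq:low}
 H(S^N|\mathcal B,\Lambda,V_\Lambda)\ge\Delta-(t+\eta)nN-CN .
\end{equation}

By~\eqref{eq:block}, \eqref{eq:up} and~\eqref{eq:low}, we have $\Hr(\Xb|\Yb^\eta)\ge\Hr(\Xb|\Theta)-(t+\eta)n-C$. As $\Theta$ has a finite alphabet, \eqref{eq:block} also gives $\Hr(\Xb|\Theta)\ge\Hr(\Xb)-C$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
\emph{Case (a) with $t<d$.} Choose $0<\eta<1$ with $t+\eta<d$. Suppose that a reconstructor with a finite preamble succeeds with positive probability. Independently, all samples of the preamble are marked with positive probability. So the conditional law of $\Xb$ given $\Yb^\eta$ has an atom at $\Xb$ with positive probability.

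The mass of this atom is shift invariant, hence a positive constant. Then $H(\Xb|\Yb^\eta)<\infty$, and $\Hr(\Xb|\Yb^\eta)=0$ for all $n$. This contradicts Lemma~\ref{lem:gauss}.

Thus every such reconstructor fails a.s. In particular $\Pr(\mathcal K_0)=0$. Inequality~\eqref{eq:gain2} and Lemma~\ref{lem:gauss} with $\eta=0$ give $\Hr(\Xb|\Yb)=(d-t)n+o(n)$, which is~\eqref{eq:loss}.

\emph{Case (a) with $t\ge d$.} If $t>d$, Theorem~\ref{thm:finite} gives $\Hr(\Xb|\Yb)=0$. If $t=d$, note that the law of $Y$ restricted to the injective pieces has no atoms. Collapse a Borel set of output values that has small positive mass under this law to a single value. The new system is piecewise, its transfer $t'<d$ is as close to $d$ as we like, and its output is a function of $\Yb$. Hence $\limsup_n\Hr(\Xb|\Yb)/n\le d-t'$, and~\eqref{eq:loss} follows.

\emph{Case (b).} Here $d>1$. By case (a) for the identity, even the jitter and all undistorted samples allow no reconstruction with positive probability. This proves the claim about reconstructors and gives $\Pr(\mathcal K_0)=0$. So~\eqref{eq:gain2} yields $\Hr(\Xb|\Yb)\le(d-t)n+o(n)$.

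For the reverse inequality, $Y^N$ and $Q^N$ are functions of $V^N$, so
\begin{align*}
 H(S^N|O^N)&=H(S^N|\xi^N,V^N)+I(S^N;V^N|O^N)\\
 &\ge H(S^N|\xi^N,V^N)+H(Q^N|O^N)\\
 &\qquad-H(Q^N|S^N,\xi^N).
\end{align*}
Given the jitter, the divergence between the law of $V^N$ and the product of its marginals has mean $Nh(X)-h(V^N|\xi^N)\le CN$. By data processing, the same bound holds for the pairs $(Q_j,Y_j)$. The chain rule for divergence then gives
\[
 H(Q^N|O^N)\ge NH(\hat X_n|Y)-CN .
\]
Now use Lemma~\ref{lem:gauss} for the identity with $\eta=0$, together with~\eqref{eq:QS} and~\eqref{eq:block}. We obtain
\begin{align*}
 \Hr(\Xb|\Yb)&\ge\Hr(\Xb)-n+H(\hat X_n|Y)-C\\
 &=(d-t)n+o(n),
\end{align*}
which proves~\eqref{eq:loss}.
\end{IEEEproof}

\end{document}
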